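# A Calibration Curve for the Price of One Coin: Exact Sample Efficiency of Beta Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence calibration estimates the probability that a prediction is correct as a function of its confidence score. For the three-parameter beta family of calibration curves, Dong et al. (2025) state that $3\ln(1/\delta)/(2\varepsilon^2)$ samples give mean absolute error $\varepsilon$ with probability $1-\delta$, provided the class-conditional scores are beta distributed. This paper determines the optimal guarantee, with no assumption on the score distribution. For every sample size $N$ and every $\varepsilon\le1/4$, the minimax failure probability equals $(1-4\varepsilon^2)^{N/2}/(1+\varepsilon\sqrt N)$ up to a constant factor, just as for the bias of a single coin. The factor 3 therefore drops to 1, and the optimal sample size is determined up to an additive $O(\varepsilon^{-2})$ that does not depend on $\delta$. The result holds for every finite-dimensional logistic family, with arbitrary random design and unbounded parameters.

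## 1 Introduction

A classifier that supports decisions should report how likely it is to be right. Post-hoc calibration learns this probability from a held-out sample. Labels are often expensive, so it matters how many are needed for a prescribed accuracy and reliability.

Previous work either averages labels within bins (Zadrozny and Elkan 2001) or fits a parametric curve (Platt 1999; Kull, Silva Filho, and Flach 2017). Dong et al. (2025) study the beta family

$$g_\theta(s)=\sigma\big(\theta_1\ln s-\theta_2\ln(1-s)+\theta_3\big),\qquad \sigma(t)=\frac1{1+e^{-t}},$$

with $\theta_1,\theta_2\ge0$. Their Theorem 4 assumes beta class-conditional scores. It states that

$$N\ge\frac{3L}{2\varepsilon^2},\qquad L=\ln(1/\delta),\tag{1}$$

samples suffice for error $\varepsilon$ with probability $1-\delta$. This charges one Hoeffding bound for each parameter.

We ask what the true cost is. For $\varepsilon\le1/4$ and $\delta\le1/e$, the answer is

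$$N^*(\varepsilon,\delta)=\frac{2L-\ln L+O(1)}{-\ln(1-4\varepsilon^2)},\tag{2}$$

where $O(1)$ is bounded uniformly in $\varepsilon$ and $\delta$. The number of parameters affects only this bounded term.

The contributions are as follows:

- We construct an estimator with failure probability at most $C(1-4\varepsilon^2)^{N/2}/(1+\varepsilon\sqrt N)$, for any logistic family and any score distribution. The constant depends only on the number of parameters.
- We prove a matching lower bound, which holds already under the assumptions of Dong et al. Both the exponent and the polynomial factor are thus optimal.
- We deduce (2), which improves (1) for all $\varepsilon$ once $\delta$ is below an absolute constant. We also show that no estimator achieves (1) when $\delta$ is close to 1.

## 2 Background and Related Work

### 2.1 Confidence Calibration

Let $S$ be a score with unknown distribution $\mu$ on a measurable space $\mathcal X$, and let $H\in\{0,1\}$ indicate a correct prediction. The true calibration curve is $g(x)=P(H=1\mid S=x)$. We observe $N$ independent copies $(S_i,H_i)$.

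Let $V$ be a $d$-dimensional space of measurable real functions on $\mathcal X$ that contains the constants. Adding the constants to a space costs at most one dimension. Our only assumption is

$$g=\sigma(\eta^*)\quad\text{for some }\eta^*\in V.$$

The beta family is covered by $\mathcal X=(0,1)$ and $V=\mathrm{span}\{1,\ln s,\ln(1-s)\}$. Platt scaling and logistic regression with any covariates are also covered.

**Definition 1 (Minimax failure probability).** Let $\mathrm{err}(f)=\int|f-g|\,d\mu$, and put

$$\delta^*(N,\varepsilon)=\inf_{\hat g}\sup_{\mu,\eta^*}P\big(\mathrm{err}(\hat g)>\varepsilon\big),\qquad N^*(\varepsilon,\delta)=\min\{N\ge1:\delta^*(N,\varepsilon)\le\delta\}.$$

The infimum is over all estimators, including randomized ones.

This is the loss used by Dong et al. By Jensen's inequality, it also bounds the true calibration error of the recalibrated score $\hat g(S)$.

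### 2.2 Estimates of Calibration Curve

The proof of (1) uses repeated observations at three fixed scores, which do not occur for continuous scores. It also drops an unspecified Lipschitz constant. We treat (1) as a benchmark and use nothing from its proof.

The minimum-distance method (Yatracos 1985; Devroye and Lugosi 2001) gives $N^*=O((d+L)/\varepsilon^2)$, without the optimal constant. Baraud and Chen (2020) prove design-free Hellinger bounds with a logarithmic factor. Li, Han, and Jun (2026) study the $L_1$ loss under misspecification.

The closest finite-sample result we know is due to Chardon, Pathak, and Zhivotovskiy (2026). They bound the logistic log-likelihood ratio by $L+d\ln(eN/d)$ with probability $1-\delta$, and show that the logarithm is unavoidable for $d\ge3$. Pinsker's inequality then gives error $\varepsilon$ *at the observed scores* when $2N\varepsilon^2\ge L+d\ln(eN/d)$. Our bound concerns new scores, has no $\ln N$ term, and has a larger exponent, which is optimal.

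Large-deviation efficiency in the limit $N\to\infty$ is studied by Kester (1985) and Puhalskii and Spokoiny (1998). Our result is non-asymptotic and determines the probability itself up to a constant factor.

### 2.3 Earlier Ideas Used Here

Shrinking a proportion toward $1/2$ goes back to Hodges and Lehmann (1950). The factor $1/(\varepsilon\sqrt N)$ comes from the tilting argument of Bahadur and Rao (1960). We also use the likelihood sums of Shtarkov (1987) and Auerbach bases, also called barycentric spanners (Awerbuch and Kleinberg 2008). Our covering lemma rests on the fact that vertices of a cube form no obtuse angle, combined with a direction-colouring argument of Erdős–Szekeres type (see Erdős and Füredi 1983).

## 3 Method

This section answers three questions: 1) How is the optimal exponent reached? 2) How is the remaining loss removed? 3) What is guaranteed?

For $0<\varepsilon\le1/4$, define

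$$\rho=\sqrt{1-4\varepsilon^2},\quad I=-\ln\rho,\quad \ell=\ln\frac{1+2\varepsilon}{1-2\varepsilon},\quad\lambda=\frac{4\varepsilon}{\rho^2},\quad\gamma=\frac\ell\lambda,$$

$$T(q)=\tfrac12+\gamma\big(q-\tfrac12\big),\qquad\Delta(t)=\min\big\{1,\big||t|-\ell\big|\big\},\qquad \Delta(\pm\infty)=1.$$

For $v\in V$, we write $v_i=v(S_i)$.

### 3.1 Estimating Calibration Curve

For an index set $G$, let $\hat q$ maximize the Bernoulli likelihood of $(H_i)_{i\in G}$ over the closure of $\{(\sigma(v_i))_{i\in G}:v\in V\}$ in $[0,1]^G$. A *fit on $G$* is any $\hat\eta\in V$ with $|\sigma(\hat\eta_i)-\hat q_i|\le1/N$ for all $i\in G$. A fit exists even when the data are separable.

**Algorithm 1 (Shrunken maximum likelihood).** Compute a fit $\hat\eta$ on all the data, and return $T(\sigma(\hat\eta))$.

Shrinkage matters even for one coin. The sample mean of a fair coin has error exponent $2\varepsilon^2+\frac43\varepsilon^4+\cdots$, whereas $I=2\varepsilon^2+4\varepsilon^4+\cdots$.

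### 3.2 Separating Extreme Scores

The bound for Algorithm 1 loses a power of $1/\varepsilon$ at scores where $g$ is close to 0 or 1. Labels there have small variance, so a minimum-distance estimator is accurate enough. We locate these scores with at most $1/\varepsilon$ pilot labels.

**Definition 2 (Frame and rim).** The *rim* of $v^1,\dots,v^d\in V$ is $\{x:\max_j|v^j(x)|>3d\}$. A *frame* of a nonempty closed set $U\subset V$ is a tuple $v^1,\dots,v^d\in U$ such that $|v_i|\le3d^2$ for all $v\in U$ and all $S_i$ outside its rim.

**Algorithm 2 (Two-region estimator).** The constants $A_1,A_2,\varepsilon_0$ depend only on $d$. If $\varepsilon>\varepsilon_0$, run Algorithm 1. Otherwise put $k=A_1\varepsilon^{-2}\ln(1/\varepsilon)$ and $m=A_2\ln(1/\varepsilon)$.

1. Using only the scores, choose a frame of $U_1=\{v:\sum_{i\le N}\Delta(v_i)^2\le k\}$. Let $E_1$ be its rim, and let $Z=\{i:S_i\in E_1\}$.
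2. For $v,w\in V$, define
$$D(v,w)=\{i\in Z:|v_i|>11,\ |w_i|\le10\}\cup\{i\in Z:|v_i|\le11,\ |w_i|>12\}.$$
Using only the scores, choose $\mathcal P\subset Z$ with $|\mathcal P|\le1/\varepsilon$ that contains at least $m$ indices from every $D(v,w)$ of size greater than $\varepsilon^{-2}$. Let $\bar\eta$ be a fit on $\mathcal P$.
3. Let $Z'=\{i\in Z:|\bar\eta_i|\le11\}$. Let $E_2$ be the rim of a frame of $U_2=\{v:\#\{i\in Z':|v_i|>1\}\le\varepsilon^{-2}\}$. Put
$$\Omega=E_1\cap\big(\{|\bar\eta|>11\}\cup E_2\big).$$
4. Let $O=\{i\notin\mathcal P:S_i\in\Omega\}$ and $G=\{i\notin\mathcal P:S_i\notin\Omega\}$. Let $\hat\eta$ be a fit on $G$. Let $\tilde\eta\in V$ minimize, to within 1,
$$\max_{v\in V}\Big|\sum_{i\in O:\,v_i>0}\big(H_i-\sigma(\tilde\eta_i)\big)\Big|.$$
5. Return $\sigma(\tilde\eta)$ on $\Omega$ and $T(\sigma(\hat\eta))$ elsewhere.

Appendix A.3 shows that all these objects exist. They can be selected measurably, by definable choice in the real exponential field.

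### 3.3 Theoretical Guarantee

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

#### Failure Probability

Theorem 1 shows that Algorithm 1 is optimal up to a power of $1/\varepsilon$. Theorem 2, the main result, removes that factor. The proofs are in Appendices A.2 and A.3.

**Theorem 1.** For all $\mu$, $\eta^*$, $N\ge1$, $0<\varepsilon\le1/4$ and $0<u<1/2$, Algorithm 1 satisfies

$$P\big(\mathrm{err}(\hat g)>u\big)\le\frac{C\varepsilon^{-C}}{1+\varepsilon\sqrt N}\left(\frac{1-4\varepsilon u}{\rho}\right)^N.$$

**Theorem 2.** For all $N\ge1$ and $0<\varepsilon\le1/4$,

$$c\,\frac{(1-4\varepsilon^2)^{N/2}}{1+\varepsilon\sqrt N}\ \le\ \delta^*(N,\varepsilon)\ \le\ C\,\frac{(1-4\varepsilon^2)^{N/2}}{1+\varepsilon\sqrt N}.$$

Algorithm 2 attains the upper bound. The lower bound holds for every fixed and known $\mu$, even if $g$ is known to be constant.

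#### Sample Efficiency

The next two statements compare Theorem 2 with (1). They are proved in Appendices A.4 and A.5.

**Corollary 1.** Let $0<\delta\le1/e$. For $\varepsilon\le1/4$, equation (2) holds with $|O(1)|\le C$. For every $\varepsilon\in(0,1/2)$, error $\varepsilon$ is achieved with probability at least $1-\delta$ whenever

$$N\ge\frac{L-\frac12\ln L+C}{2\varepsilon^2}.$$

This is smaller than (1) once $L>C/2$, and the ratio tends to $1/3$ as $\delta\to0$. Some restriction on $\delta$ is unavoidable in this comparison.

**Proposition 1.** There is an absolute $\delta_1<1$ with the following property. If $\delta_1<\delta<1$ and $\varepsilon^2\le L$, then every estimator using $N=\lceil3L/(2\varepsilon^2)\rceil$ samples has $P(\mathrm{err}>\varepsilon)>\delta$ for some model with beta class-conditional scores and $\theta_1,\theta_2\ge0$.

## 4 Conclusion and Discussion

At high confidence, a logistic calibration curve of fixed dimension needs as many samples as the bias of one coin, up to an additive $O(\varepsilon^{-2})$. This holds for every score distribution and cannot be improved.

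**Potential Impact, Limitations and Future Work.** The result gives an exact benchmark for parametric calibration methods. It has four limitations.

- The constant $C$ from our proof is very large, and doubly exponential in $d$. We claim no numerical gain at a level such as $\delta=0.05$.
- The estimators depend on $\varepsilon$, and Algorithm 2 may return a discontinuous curve. We do not analyse its running time.
- The true curve is assumed to lie in the family.
- For $\varepsilon>1/4$, the upper bound is not claimed to be optimal.

The best dependence on $d$ remains open.

# Appendix

## A Theory Proof

### A.1 Auxiliary Lemmas

Besides Pinsker's, Chernoff's and the bounded differences inequalities, and Dudley's entropy bound, we use four known facts.

- **(F1)** A nonempty compact set in a space of dimension at most $d$ contains $d$ elements that generate all its elements with coefficients in $[-1,1]$. (Maximize the determinant in its span, apply Cramer's rule, and repeat elements if needed.)
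- **(F2)** Consider a sum of independent variables, each within $b$ of its mean, with total variance $s^2>0$. By Berry–Esseen, it falls in any unit interval with probability at most $C(1+b)/s$.
- **(F3)** For a class $\mathcal A$ of subsets of $n$ points with VC dimension at most $d$, and independent random signs $\zeta_i$, we have $E\max_{A\in\mathcal A}|\sum_{i\in A}\zeta_i|\le C\sqrt n$ (Devroye and Lugosi 2001).
- **(F4)** For every probability measure on $\mathbb R^n$ and $\beta\in(0,1/2)$, the halfspaces are covered by $(n/\beta)^{O(n)}$ brackets of $L^1$ width $\beta$ (Braverman et al. 2019; stated in this form in Haghtalab et al. 2020, Theorem 3.4).

The constants of Section 3 satisfy

$$4\varepsilon\le\ell\le\ln3,\quad\lambda\le\tfrac{16}3\varepsilon,\quad1-4\varepsilon^2\le\gamma<1,\quad2\varepsilon^2\le I\le\tfrac12\lambda\varepsilon.$$

In particular, $\Delta(t)=1$ for $|t|\ge3$. The functions $1-2\varepsilon(1+\gamma)$ and $2-\gamma-4\varepsilon$ extend to continuous positive functions on $[0,1/4]$. Fix a common lower bound $c_0\in(0,1/2]$. Since $|T(q)-p|\le(1+\gamma)/2$,

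$$1-4\varepsilon|T(q)-p|\ge c_0\qquad(p,q\in[0,1]).\tag{3}$$

Put $K=36d^2$ and $p_i=g(S_i)$. Write $\mathrm{kl}$ for the Bernoulli relative entropy.

The first lemma gives the exponent and quantifies how far each score is from the worst case.

**Lemma 1.** Let $p=\sigma(t)$, $q\in[0,1]$, $\xi=|T(q)-p|$ and $R=\mathrm{kl}(q\|p)+I+\ln(1-4\varepsilon\xi)$. Then

$$(\xi-\varepsilon)^2+\varepsilon^2\Delta(t)^2+\mathbf 1\{|t|\le K\}\,\Delta(\operatorname{logit}q-t)^2\le CR.$$

*Proof.* By the symmetry $(p,q)\mapsto(1-p,1-q)$, assume $T(q)\ge p$. Put

$$y=q-\tfrac12,\quad\beta=4\varepsilon\gamma=\rho^2\ell,\quad Y_0=1-4\varepsilon T(q)=1-2\varepsilon-\beta y,\quad Y_1=Y_0+4\varepsilon.$$

Both $Y_0$ and $Y_1$ lie in $[c_0,2]$, and $(1-p)Y_0+pY_1=1-4\varepsilon\xi$. Hence, with $q_1=\sigma(t+\ln(Y_1/Y_0))$,

$$R=\mathrm{kl}(q\|q_1)+\phi(y),\qquad\phi(y)=q\ln Y_1+(1-q)\ln Y_0+I.$$

We have $\phi(0)=0$, $\phi'(0)=\ell-\beta/\rho^2=0$, and

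$$\phi''(y)=\frac{4\varepsilon\beta}{Y_0Y_1}\Big[2-\gamma\Big(q\frac{Y_0}{Y_1}+(1-q)\frac{Y_1}{Y_0}\Big)\Big].$$

The inner parenthesis is at most $1+4\varepsilon(1-q)/Y_0$, and $Y_0\ge1-T(q)\ge\gamma(1-q)$. So the square bracket is at least $2-\gamma-4\varepsilon\ge c_0$, and $\phi(y)\ge c\varepsilon^2y^2$. With Pinsker's inequality, this gives $|q-q_1|+\varepsilon|y|\le C\sqrt R$.

Let $q_0=\sigma(t+\ell)$. Since $|\ln(Y_1/Y_0)-\ell|\le C\varepsilon|y|$, we obtain

$$|q-q_0|+\varepsilon|q_0-\tfrac12|\le C\sqrt R.\tag{4}$$

Now $|q_0-\frac12|\ge c\min\{1,|t+\ell|\}\ge c\Delta(t)$. If $|t|\le K$, then also

$$|q-q_0|\ge c\min\{1,|\operatorname{logit}q-t-\ell|\}\ge c\Delta(\operatorname{logit}q-t).$$

This bounds the second and third terms.

For the first term, consider $x\mapsto x-\sigma(\operatorname{logit}x-\ell)$. It equals $\varepsilon$ at $1/2$, and its derivative is at most $e^\ell-1\le C\varepsilon$ in absolute value. Thus $|q_0-p-\varepsilon|\le C\varepsilon|q_0-\frac12|$. Also $|T(q)-q|\le4\varepsilon^2|y|$. With (4), these give $|\xi-\varepsilon|\le C\sqrt R$. ∎

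The next lemma shows that few functions in $V$ have absolute value close to $\ell$ almost everywhere.

**Lemma 2.** Let $\nu$ be a finite measure on $\mathcal X$, let $r\ge1$, and let $W=\{v\in V:\int\Delta(v)^2d\nu\le r^2\}$. There is a set $E$ with $\nu(E)\le dr^2$ such that $|v|\le3d$ on $E^c$ for all $v\in W$. Moreover, the restrictions of $W$ to $E^c$ are covered by $Cr^d$ boxes

$$\Big\{w+\sum_{j\le d}t_jb_j:\ |t_j|\le1\Big\},\qquad w\in W,\quad|b_j|\le6d,\quad\int_{E^c}b_j^2\,d\nu\le1.$$

*Proof.* Assume $W\ne\emptyset$, and let $E=\{x:\sup_{v\in W}|v(x)|>3d\}$. Exhaust the closed set $W$ by increasing compact subsets. For each of them, (F1) places the corresponding set inside $\bigcup_{j\le d}\{|v^j|>3\}$ for some $v^j\in W$. This union has measure at most $dr^2$. Passing to the limit gives $\nu(E)\le dr^2$.

Work in $L^2(\nu|_{E^c})$. On $E^c$ we have $\big||v|-\ell\big|\le3d\,\Delta(v)$. So each $v\in W$ is within $r'=3dr$ of a function with values in $\{-\ell,\ell\}$.

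Let $w_1,\dots,w_n\in W$ be $20r'$-separated, with such approximants $z_1,\dots,z_n$. Pointwise, $(z_j-z_i)(z_h-z_j)\le0$. Let $u_{ij}$ be the unit vector along $w_j-w_i$. It is within $1/5$ of the unit vector along $z_j-z_i$. Therefore

$$\|u_{ij}-u_{jh}\|\ge\sqrt2-\tfrac25>1\qquad(i<j<h).$$

Partition the unit sphere of the span of $W$ into at most $5^d$ pieces of diameter at most 1. Colour each pair $i<j$ by the piece containing $u_{ij}$. Let $\mathcal C_j$ be the set of colours of the pairs $(i,j)$ with $i<j$. For $j<h$, the colour of $(j,h)$ belongs to $\mathcal C_h\setminus\mathcal C_j$. The sets $\mathcal C_j$ are thus distinct, and $n\le2^{5^d}$.

So $W$ is covered by $C$ balls of radius $20r'$, and it splits into $Cr^d$ sets of diameter at most 1. In each set, fix $w$ and apply (F1) to the uniform closure of the differences $(v-w)|_{E^c}$. ∎

Lemmas 3 and 4 are conditional on the scores. For an index set $G$, put

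$$\Lambda_G(q)=\sum_{i\in G}\Big[H_i\ln\frac{q_i}{p_i}+(1-H_i)\ln\frac{1-q_i}{1-p_i}\Big],\qquad\Lambda_G^*=\sup_{v\in V}\Lambda_G(\sigma(v)).$$

The next lemma is standard. Chardon et al. (2026) give a sharper moment bound.

**Lemma 3.** $\Lambda_G^*=\sum_{i\in G}\mathrm{kl}(\hat q_i\|p_i)$ and $Ee^{\Lambda_G^*}\le C(1+|G|)^{2d}$.

*Proof.* If $\hat q_i\in\{0,1\}$, then $\hat q_i=H_i$. On the remaining indices, $\operatorname{logit}\hat q_i-\eta_i^*=v_i$ for some $v\in V$, because finite-dimensional subspaces are closed. The closure of the model is invariant under adding $tv$ to the logits. Differentiating at $t=0$ gives $\sum_Gv_i(H_i-\hat q_i)=0$. This sum equals $\Lambda_G(\hat q)-\sum_G\mathrm{kl}(\hat q_i\|p_i)$.

For $n=|G|\ge1$, round $q_i=\sigma(v_i)$ to $q_i'=(\lfloor nq_i\rfloor+1)/(n+1)$. Both $q_i/q_i'$ and $(1-q_i)/(1-q_i')$ are at most $1+1/n$, so $\Lambda_G(q)\le1+\Lambda_G(q')$. The vector $q'$ is determined by the position of $v$ relative to fewer than $n^2$ hyperplanes. It therefore takes at most $Cn^{2d}$ values, and each has $Ee^{\Lambda_G(q')}=1$. ∎

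**Lemma 4.** There is $c_1\in(0,1]$, depending only on $d$, with the following property. Let $\hat\eta$ be a fit on a fixed set $G$, let $\xi_i=|T(\sigma(\hat\eta_i))-p_i|$, and put

$$X_G=\sum_{i\in G}\Big[-I-\ln(1-4\varepsilon\xi_i)+c_1(\xi_i-\varepsilon)^2+c_1\varepsilon^2\Delta(\hat\eta_i-\eta_i^*)^2\Big].$$

Let $n_G=\#\{i\in G:|\eta_i^*|>K\}$ and $\Gamma_G=\sum_G\Delta(\eta_i^*)^2$. Then, for every real $a$,

$$P(X_G\ge a)\le\frac{B_G\,e^{-a}}{1+\varepsilon\sqrt{|G|}},\qquad B_G=C(1+n_G)^Ce^{-c\varepsilon^2\Gamma_G}.$$

Since $n_G\le\Gamma_G$, we also have, with new constants,

$$B_G\le C\varepsilon^{-C}e^{-c\varepsilon^2\Gamma_G}.\tag{5}$$

*Proof.* Let $G_0=\{i\in G:|\eta_i^*|\le K\}$. For $i\notin G_0$, bound the last term of the summand by $c_1\varepsilon^2=c_1\varepsilon^2\Delta(\eta_i^*)^2$. Each summand is then a $C$-Lipschitz function of $\sigma(\hat\eta_i)$, by (3) and because $\Delta$ is constant outside $[-3,3]$. Replacing $\sigma(\hat\eta_i)$ by $\hat q_i$ thus costs at most $C$ in total.

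Let $R_i$ be the quantity of Lemma 1 at $(p_i,\hat q_i)$. For small $c_1$, Lemmas 1 and 3 give $X_G\le C+\Lambda_G(\hat q)-\frac12\sum_GR_i$. Apply Lemma 1 again, and approximate $\hat q$ from within the model. The event $X_G\ge a$ then implies that some $v\in V$ satisfies

$$\Lambda_G(\sigma(\eta^*+v))\ge a'+c\sum_{G_0}\Delta(v_i)^2,\qquad a'=a+c\varepsilon^2\Gamma_G-C.\tag{6}$$

Fix an integer $r\ge1$, and consider those $v$ with $(r-1)^2\le\sum_{G_0}\Delta(v_i)^2<r^2$. Apply Lemma 2 with $\nu=\sum_{G_0}\delta_{S_i}$. Put $F=\{i\in G_0:S_i\notin E\}$, so that $|G\setminus F|\le n_G+dr^2$. Let $\|\cdot\|$ be the Euclidean norm on $F$.

As $\sigma'\le1/4$, the function $w\mapsto\Lambda_F(\sigma(\eta^*+w))+\|w-v\|^2/8$ is convex. Each box has diameter at most $2d$. So (6) implies that one of the $Cr^d$ box vertices $w$ satisfies

$$\Lambda_F(\sigma(\eta^*+w))\ge a'+c(r-1)^2-\tfrac{d^2}2-\Lambda^*_{G\setminus F}.\tag{7}$$

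Fix a vertex $w$, and let $Q$ be the law of labels on $F$ with logits $\eta^*+w$. Both $\eta^*$ and $w$ are bounded by $C$ on $F$. Hence $\Lambda=\Lambda_F(\sigma(\eta^*+w))$ has $Q$-variance at least $c\|w\|^2$. By (F2), for every real $b$,

$$P(\Lambda\ge b)=E_Q\big[e^{-\Lambda}\mathbf 1\{\Lambda\ge b\}\big]\le\sum_{j\ge0}e^{-b-j}\,Q(b+j\le\Lambda<b+j+1)\le\frac{Ce^{-b}}{1+\|w\|}.$$

Moreover, $\|w\|\ge\ell\sqrt{|F|}-3dr-d$. This gives $1+\varepsilon\sqrt{|G|}\le Cr(1+n_G)(1+\|w\|)$.

The variable $\Lambda^*_{G\setminus F}$ is independent of the labels on $F$. Integrate it out with Lemma 3, and sum the probability of (7) over the vertices and over $r$:

$$P(X_G\ge a)\le\frac{C(1+n_G)^Ce^{-a'}}{1+\varepsilon\sqrt{|G|}}\sum_{r\ge1}r^Ce^{-c(r-1)^2}.$$

The series converges. ∎

The last lemma passes from the observed scores to $\mu$, with no loss in the exponent and no factor depending on $N$. A *candidate* $\alpha$ consists of:

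- functions $v^0,\dots,v^d,\tilde\eta\in V$;
- a subset $\Omega$ of the rim of $v^1,\dots,v^d$ that is a Boolean combination of at most $2d+1$ sets $\{|v|>1\}$ with $v\in V$.

Its curve $f_\alpha$ is $\sigma(\tilde\eta)$ on $\Omega$ and $T(\sigma(\eta^*+v^0))$ elsewhere. Its penalty is $\Pi_\alpha=\sum_{j=0}^d\Delta(v^j)^2$.

**Lemma 5.** Let $0<u<1/2$, $0<s\le2$ and $0<\tau\le1$. Put

$$z_\alpha=\big(1-s(|f_\alpha-g|-u)\big)\,e^{-\tau\Pi_\alpha}.$$

Call $\alpha$ *admissible* if $\mathrm{err}(f_\alpha)>u$ and the first factor is everywhere at least $c_0$. There is a positive measurable function $M$ of the scores with $EM\le C\tau^{-C}$ such that $\prod_{i\le N}z_\alpha(S_i)\le M$ for all admissible $\alpha$.

*Proof.* For admissible $\alpha$ we have $c\le z_\alpha\le2$. The first factor has mean at most 1, and $1-e^{-\tau\Pi_\alpha}\ge c\tau\Pi_\alpha$. Writing $\mu h=\int h\,d\mu$, we get $\mu z_\alpha\le1-c\tau\,\mu\Pi_\alpha$.

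*Splitting into classes.* Fix an integer $r\ge1$, and consider the admissible candidates with $(r-1)^2\le N\mu\Pi_\alpha<r^2$. Apply Lemma 2 with $\nu=N\mu$. All the $v^j$ lie in $W$. Hence $\Omega\subset E$, and $\mu(E)\le dr^2/N$.

Under any probability measure, (F4) gives $C\beta^{-C}$ brackets of width $\beta$ for the indicators $\mathbf 1_\Omega$. It does the same for the functions $\sigma(v)$: bracket the sets $\{(x,t):\operatorname{logit}t<v(x)\}$ with $t$ uniform on $(0,1)$, and integrate out $t$. At each point, $z_\alpha$ is a $C$-Lipschitz function of $\mathbf 1_\Omega$, $\sigma(\tilde\eta)$, $\sigma(\eta^*+v^0)$ and $\sigma(v^0),\dots,\sigma(v^d)$.

Use these brackets under $\mu(\cdot\mid E)$ with $\beta=c/r^2$. If $\mu(E)=0$, they are not needed. The candidates split into $Cr^C$ classes, each with a representative $\alpha_0$, such that within a class:

- each $v^j|_{E^c}$ lies in a fixed box;
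- on $E$, $|z_\alpha-z_{\alpha_0}|\le\omega$ for a fixed function $\omega$ with $\int_E\omega\,d\mu\le1/N$.

Let $\bar z_\alpha$ equal $\min\{2,z_{\alpha_0}+\omega\}$ on $E$ and $z_\alpha$ elsewhere. Then $\bar z_\alpha\ge z_\alpha$, and

$$(\mu\bar z_\alpha)^N\le e^{2-c\tau(r-1)^2}.\tag{8}$$

*Bounding one class.* Let $dQ=\bar z_{\alpha_0}d\mu/\mu\bar z_{\alpha_0}$ and $h_\alpha=\ln(\bar z_\alpha/\bar z_{\alpha_0})$. Jensen's inequality gives $Qh_\alpha\le\ln(\mu\bar z_\alpha/\mu\bar z_{\alpha_0})$. A change of measure then yields

$$E\sup_\alpha\prod_i\bar z_\alpha(S_i)\le\sup_\alpha(\mu\bar z_\alpha)^N\cdot E_Q\exp\Big(\sup_\alpha\sum_i\big(h_\alpha(S_i)-Qh_\alpha\big)\Big).\tag{9}$$

The function $h_\alpha$ vanishes on $E$. Off $E$, it is determined by the box coordinates $t_\alpha\in[-1,1]^{d(d+1)}$, and

$$|h_\alpha-h_{\alpha'}|\le\Phi\,\|t_\alpha-t_{\alpha'}\|_\infty,\qquad\Phi=C\,\mathbf 1_{E^c}\sum_b|b|.$$

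The sum runs over the generators $b$ of the $d+1$ boxes. Thus $\Phi\le C$ and $Q\Phi^2\le C/N$.

By symmetrization, the last factor of (9) is at most $E\exp(2\sup_\alpha\sum_i\zeta_ih_\alpha(S_i))$. Condition on the scores, put $\Sigma^2=\sum_i\Phi(S_i)^2$, and recall that $h_{\alpha_0}=0$. By Dudley's bound, the supremum has mean at most $C\Sigma$. By bounded differences, the conditional exponential moment is at most $e^{C\Sigma+C\Sigma^2}\le Ce^{C\Sigma^2}$. Since $\Phi$ is bounded, $E_Qe^{C\Sigma^2}\le(1+C/N)^N\le C$.

*Summing.* Let $M$ be 1 plus the sum of $\sup_\alpha\prod_i\bar z_\alpha(S_i)$ over all classes and all $r$. Each supremum is measurable, by continuity in $t_\alpha$. By (8) and (9),

$$EM\le1+\sum_{r\ge1}Cr^Ce^{-c\tau(r-1)^2}\le C\tau^{-C}.\qquad∎$$

### A.2 The Proof of Theorem 1

Take $G=\{1,\dots,N\}$, $s=4\varepsilon/(1-4\varepsilon u)\le2$ and $\tau=c_1\varepsilon^2/(d+1)$. Then

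$$1-4\varepsilon\xi=(1-4\varepsilon u)\big(1-s(\xi-u)\big).$$

The output is the curve of the candidate with $\Omega=\emptyset$ and $v^0=\dots=v^d=\hat\eta-\eta^*$. If its error exceeds $u$, this candidate is admissible by (3). Lemma 5 then gives

$$e^{-X_G}\le\Big(\frac{1-4\varepsilon u}\rho\Big)^NM.$$

The right side depends only on the scores. Apply Lemma 4 and (5) conditionally on the scores, and then use $EM\le C\varepsilon^{-C}$. ∎

### A.3 The Proof of Theorem 2

For $\varepsilon>\varepsilon_0$, the upper bound is Theorem 1 with $u=\varepsilon$. In Steps 1–5 we assume $\varepsilon\le\varepsilon_0$. We choose $A_1$ large, then $A_2>24d$ large, and then $\varepsilon_0\le1/32$ small. In particular, we require $dk\le\varepsilon^{-3}$ and $\lambda\le c_1$.

**Step 1: The algorithm is well defined.** To obtain a frame of $U$, exhaust $U$ by increasing compact sets and apply (F1) to each. Some subset of $\{1,\dots,N\}$ occurs infinitely often as the set of indices in the rim. Any tuple producing that subset is a frame.

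The sets $U_1$ and $U_2$ are closed, and they contain the constants $\ell$ and $0$ respectively. By their definitions,

$$|Z|\le dk,\qquad\#\{i\in Z':S_i\in E_2\}\le d\varepsilon^{-2}.$$

Counting sign patterns of hyperplanes shows that there are at most $C(1+|Z|)^{2d}\le C\varepsilon^{-6d}$ sets $D(v,w)$. Keep each index of $Z$ independently with probability $2m\varepsilon^2\le1$. The expected number kept is at most $2dA_1A_2\ln^2(1/\varepsilon)\le1/(2\varepsilon)$. So at most $1/\varepsilon$ are kept with probability at least $1/2$.

By Chernoff's bound, a set of size greater than $\varepsilon^{-2}$ keeps fewer than $m$ indices with probability at most $e^{-m/4}$. The union bound over all such sets is below $1/2$. Hence $\mathcal P$ exists.

**Step 2: The pilot.** Call the pilot *good* if $|D(\bar\eta,\eta^*)|\le\varepsilon^{-2}$. Otherwise, at least $m$ pilot indices have $|\sigma(\bar\eta_i)-p_i|\ge c$. Lemma 3 and Pinsker's inequality then give $\Lambda^*_{\mathcal P}\ge cm-2$. By Markov's inequality,

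$$P(\text{bad pilot}\mid\text{scores})\le C\varepsilon^{cA_2-2d}.\tag{10}$$

Suppose the pilot is good. An index $i\in O$ with $|\eta_i^*|\le10$ either lies in $D(\bar\eta,\eta^*)$, or lies in $Z'$ and has $S_i\in E_2$. Hence

$$\mathsf V:=\sum_{i\in O}p_i(1-p_i)\le e^{-10}|O|+(d+1)\varepsilon^{-2}.\tag{11}$$

Goodness also gives $\eta^*/12\in U_2$. Every $i\in G\cap Z$ has $S_i\notin E_2$, so $|\eta_i^*|\le36d^2=K$. If moreover $\eta^*\in U_1$, then $|\eta_i^*|\le3d^2$ for $i\notin Z$. Therefore

$$\text{good pilot and }\eta^*\in U_1\quad\Longrightarrow\quad n_G=0.\tag{12}$$

**Step 3: The extreme region.** Let $E'$ denote expectation given the scores and the pilot labels. Under this conditioning, $O$ and $G$ are fixed and their labels are independent. Put

$$\xi_i=|\hat g(S_i)-p_i|,\qquad X_O=\sum_{i\in O}(8\varepsilon\xi_i-\varepsilon^2),\qquad Y=\max_{v\in V}\Big|\sum_{i\in O:\,v_i>0}(H_i-p_i)\Big|.$$

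Split $O$ by the sign of $\tilde\eta-\eta^*$. The definition of $\tilde\eta$ then gives $\sum_O\xi_i\le4Y+2$.

Symmetrize $Y$ with independent copies $H_i'$, and condition on the set of the $n$ indices where $H_i\ne H_i'$. On that set, the differences are independent random signs. By (F3) and bounded differences, for $0\le t\le1$,

$$E'e^{tY}\le E'e^{Ct\sqrt n+t^2n/2}\le CE'e^{t^2n}\le Ce^{2\mathsf V(e^{t^2}-1)}\le Ce^{4t^2\mathsf V}.$$

Taking $t=32\varepsilon$, we obtain

$$E'e^{X_O}\le C\exp\big(-\varepsilon^2|O|+2^{12}\varepsilon^2\mathsf V\big).\tag{13}$$

**Step 4: From failure to a sum.** The output is the curve of the candidate given by $v^0=\hat\eta-\eta^*$, the frame of $U_1$, $\tilde\eta$ and $\Omega$. Since $O\cup\mathcal P\subset Z$,

$$\sum_i\Pi_\alpha(S_i)\le2dk+\sum_G\Delta(v_i^0)^2.$$

Apply Lemma 5 with $u=\varepsilon$, $s=1/2$ and $\tau=\varepsilon^3$. If $\mathrm{err}(\hat g)>\varepsilon$, the candidate is admissible. Take logarithms, use $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, multiply by $2\lambda$, and add $NI$. This gives

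$$NI-2\lambda\ln M\le\sum_{i\le N}J(\xi_i)+2\lambda\varepsilon^3\sum_G\Delta(v_i^0)^2+4\lambda,$$

where $J(\xi)=I+\lambda(\xi-\varepsilon)+\frac\lambda2(\xi-\varepsilon)^2$. We bound the right side in three parts.

- The indices in $G$ contribute at most $X_G$. Indeed, $\lambda\le c_1$ and
$$-I-\ln(1-4\varepsilon\xi)=I-\ln\big(1-\lambda(\xi-\varepsilon)\big)\ge I+\lambda(\xi-\varepsilon).$$
- From $I\le\lambda\varepsilon/2$ and $(\xi-\varepsilon)^2\le\xi+\varepsilon^2$, we get $J(\xi)\le8\varepsilon\xi-\varepsilon^2$. So $O$ contributes at most $X_O$.
- By the same inequality, $\mathcal P$ contributes at most 8.

As $4\lambda\le1$, failure implies $X_G\ge NI-2\lambda\ln M-9-X_O$. Also,

$$1+\varepsilon\sqrt N\le\big(1+\varepsilon\sqrt{|G|}\big)\big(2+\varepsilon\sqrt{|O|}\big).$$

Apply Lemma 4 conditionally on the scores and all labels outside $G$, and then average over those labels:

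$$P\big(\mathrm{err}(\hat g)>\varepsilon\mid\text{scores}\big)\le\frac{C\rho^NM^{2\lambda}}{1+\varepsilon\sqrt N}\,E[\Psi\mid\text{scores}],\qquad\Psi=B_G\big(2+\varepsilon\sqrt{|O|}\big)E'e^{X_O}.\tag{14}$$

**Step 5: The remaining factors are bounded.** For a good pilot, (11), (13) and $2^{12}e^{-10}<1/4$ give $\Psi\le CB_Ge^{-\varepsilon^2|O|/2}$. There are three cases.

- *Good pilot, $\eta^*\in U_1$.* By (12), $B_G\le C$, so $\Psi\le C$.
- *Good pilot, $\eta^*\notin U_1$.* Here $\Gamma_G+|O|\ge k-1/\varepsilon$. By (5), $\Psi\le C\varepsilon^{-C}e^{-c\varepsilon^2k}=C\varepsilon^{cA_1-C}$, with constants independent of $A_1$ and $A_2$. Choose $A_1$ so that the exponent is nonnegative.
- *Bad pilot.* By (5), (13) and $\mathsf V\le dk$, we have $\Psi\le C\varepsilon^{-C-2^{12}dA_1}$. By (10), this case contributes at most $C$ to the expectation once $A_2$ is large.

Thus $E[\Psi\mid\text{scores}]\le C$. Finally, $2\lambda\le11\varepsilon<1$, so Jensen's inequality gives

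$$EM^{2\lambda}\le(C\varepsilon^{-C})^{11\varepsilon}\le C.$$

Averaging (14) over the scores proves the upper bound.

**Step 6: The lower bound.** We use the classical two-point argument. Fix $\mu$, and take the constant curves $\frac12\pm\varepsilon'$ with $\varepsilon<\varepsilon'<1/2$. No output is within $\varepsilon$ of both. Let $P_\pm$ be the laws of $N$ labels with means $\frac12\pm\varepsilon$, and let $n\sim\mathrm{Bin}(N,\frac12)$. Letting $\varepsilon'\downarrow\varepsilon$ gives

$$\delta^*(N,\varepsilon)\ge\frac12\sum_{h\in\{0,1\}^N}\min\{P_+(h),P_-(h)\}=\frac{\rho^N}2Ee^{-\ell|n-N/2|}\ge\frac{\rho^N}{2e}P\big(|n-\tfrac N2|\le\tfrac1\ell\big).$$

Each integer within $\sqrt N/2$ of $N/2$ has probability at least $c/\sqrt N$, and $1/\ell>1/2$. So the last probability is at least $c\min\{1,1/(\ell\sqrt N)\}\ge c/(1+\varepsilon\sqrt N)$.

If $\mu$ is uniform on $(0,1)$, both class-conditional laws are $\mathrm{Beta}(1,1)$. The lower bound therefore holds under the assumptions of Dong et al. ∎

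### A.4 The Proof of Corollary 1

Let $\varepsilon\le1/4$ and $x=NI$. By Theorem 2, $\delta^*(N,\varepsilon)$ is within constant factors of $e^{-x}/\sqrt{1+x}$.

If $x\ge L-\frac12\ln L+C$, then $x\ge L/2$, and so $\delta^*<\delta$ for large $C$. Conversely, $\delta^*\le\delta$ forces $x+\frac12\ln(1+x)\ge L-C$. Treating $x\le L$ and $x>L$ separately, this gives $x\ge L-\frac12\ln L-C$. This proves (2). Since $I\ge2\varepsilon^2$, it also proves the second claim for $\varepsilon\le1/4$.

For $1/4<\varepsilon<1/2$, run Algorithm 1 with parameter $1/4$, and use Theorem 1 with $u=\varepsilon$. The failure probability is at most $C\big(2(1-\varepsilon)/\sqrt3\big)^N/(1+\varepsilon\sqrt N)$. The inequality $2(1-\varepsilon)/\sqrt3\le e^{-2\varepsilon^2}$ holds at $\varepsilon=1/4$. It persists for larger $\varepsilon$, because $\ln(1-\varepsilon)+2\varepsilon^2$ has derivative $-(1-2\varepsilon)^2/(1-\varepsilon)\le0$. Conclude as above with $x=2N\varepsilon^2$. ∎

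### A.5 The Proof of Proposition 1

For $\theta\in[0,1/(2\sqrt N)]^3$, let $P_\theta$ have density on $(0,1)\times\{0,1\}$ proportional to

$$s(1-s)^2\big(s^{\theta_1}(1-s)^{-\theta_2}e^{\theta_3}\big)^h.$$

The class-conditional laws are $\mathrm{Beta}(2,3)$ and $\mathrm{Beta}(2+\theta_1,3-\theta_2)$, and the calibration curve is $g_\theta$.

This is an exponential family. Its log-partition function $\psi$ relative to $P_0$ is smooth near $[0,2]^3$, and $\psi(0)=0$. Hence

$$E_0\big(dP_\theta^N/dP_0^N\big)^4=e^{N(\psi(4\theta)-4\psi(\theta))}\le e^{CN\|\theta\|^2}\le C.$$

On $[1/4,3/4]$, all the score densities are bounded below, and $\int_{1/4}^{3/4}|g_\theta-g_{\theta'}|\ge c\|\theta-\theta'\|$. So on a grid of spacing $C\varepsilon$, no output has error at most $\varepsilon$ for two different models. Since $\varepsilon^2\le L$, this grid has at least $c(\varepsilon\sqrt N)^{-3}\ge cL^{-3/2}$ points.

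The success events are disjoint, so one of them has probability at most $CL^{3/2}$ under $P_0^N$. By Hölder's inequality, its probability under its own model is at most $CL^{9/8}$. For $L$ below an absolute constant, this is less than $1-e^{-L}=1-\delta$. ∎
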